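# Exact Data-driven State-Feedback Stabilization from Short Experiments Needs Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi showed how to compute a stabilizing state-feedback gain from a short noise-free experiment without identifying the plant. With $n$ states and a fixed number of inputs, the gain has $O(n)$ entries, but their data matrices, like a model, have on the order of $n^2$. We prove that this cost is unavoidable for design rules that update real registers by semialgebraic maps. Any such rule that returns a stabilizing static gain for every controllable plant after $O(n)$ samples needs $\Omega(n^2)$ registers, even if it is randomized and runs the experiment in closed loop. For randomized rules, subquadratic memory is possible exactly when the experiment length $T$ is superlinear. For a single input and any periodic excitation of period $O(n)$ that is persistently exciting of order $2n+1$, applied for at least two periods, the least memory of a randomized rule is $\Theta(n+n^3/T)$.

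## I. Introduction

A controller is often a much smaller object than the system it controls. A linear plant with $n$ states and one input has $n^2+n$ parameters, and a state-feedback gain has $n$. This disproportion is one reason to look for methods that go from measurements to a controller without building a model.

De Persis and Tesi [1] gave such a method. From a persistently exciting experiment of length $(m+1)n+m$, where $m$ is the number of inputs, they obtain stabilizing and optimal gains through linear matrix inequalities in the data. The system matrices are never formed. The data matrices that replace them are at least as large, however. We ask whether a better direct method could also avoid storing anything as large as a model. In reinforcement learning, this is what it means for a method to be *model-free* [2].

*Literature review*

Direct and indirect designs have mostly been compared through the data they need and their response to noise. Data can suffice for stabilization without sufficing for identification [3]. Short stabilizing experiments are studied in [4], [5], and the link with certainty equivalence in [6]. Covariance parametrizations [7] make the storage independent of the experiment length, but it remains quadratic in $n$. We know of no published memory lower bound for data-driven stabilization.

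Such bounds are known for learning from independent samples [8], [9]. The closest result is due to Dagan, Kur and Shamir [10]: finding an approximate null vector in one pass over $n-1$ Gaussian vectors takes $\Omega(n^2)$ bits. For real-valued messages, Luo and Tsitsiklis [11], building on Abelson [12], proved a quadratic bound for computing an entry of an inverse with two processors and a restricted class of protocols. Matrix-vector query bounds such as [13] do not limit the memory. These results do not cover an experimenter who chooses inputs by feedback and can display the same information several times in different linear combinations.

*Memory of direct designs and paper contribution*

We count the real numbers that a design rule carries from one sample to the next, and we allow any semialgebraic computation in between. The data are exact and the output is a static gain.

We begin with deterministic single-input rules that, like those in [1], work for all data satisfying the usual rank condition. They need $n^2$ registers, whatever the length of the record (Theorem 1).

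A rule might do better by choosing its own experiment. Our main result (Theorem 2) shows that, for fixed $m$, it still needs $\Omega(n^2)$ registers to stabilize all controllable plants from $O(n)$ samples. This holds even when the plant is known up to a change of state coordinates. Among methods with experiments of linear length, the method of [1] therefore has optimal memory up to a constant factor.

Longer experiments do save memory. For single-input plants and sufficiently exciting inputs of period $O(n)$, we determine the trade-off for randomized rules up to constants (Theorem 3). For fixed $m$, it follows that memory $o(n^2)$ is attainable if and only if $T/n\to\infty$ (Corollary 1).

The main proof, in Section V, borrows three ideas. Degenerating a function to a product of minors was used for polynomials by Andrews and Forbes [14]; we need a version for algebraic functions. Perturbing in directions that are each invisible to one party comes from Babai, Nisan and Szegedy [15]. The final dimension count is a geometric rank argument [16]. The upper bound uses block conjugate gradients [17].

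### A. Notation

We write $[i,j]$ for an interval of integers, $e_i$ for a coordinate vector and $\mathbf 1$ for the vector of ones. A matrix is *Schur* if its eigenvalues have modulus less than one. A scalar signal is *persistently exciting of order $L$* if its Hankel matrix with $L$ rows has full row rank. A map is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. For a field $\mathbb F$, $\mathbb F[[H]]$ is the ring of formal power series in the entries of $H$, and $\mathbb F\{\{\varepsilon\}\}$ is the field of Puiseux series. Throughout, $n\ge2$.

## II. Design rules and their memory

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

**Definition 1.** A *design rule* of length $T$ and memory $S\ge mn$ consists of semialgebraic maps
$$z(t+1)=\phi_t(z(t),x(t)),\quad t\in[0,T],\qquad u(t)=\psi_t(z(t),x(t)),\quad t\in[0,T-1], \tag{2}$$
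where $z(t)\in\mathbb R^S$ and $z(0)=0$. The gain $K$ is read from the first $mn$ entries of $z(T+1)$. The rule *succeeds* on $(A,B,x(0))$ if $A+BK$ is Schur. It is *open-loop* if all the $\psi_t$ are constant.

In a *randomized* rule the maps depend measurably on a random seed and are semialgebraic for each seed. Success is then required with probability one. ∎

The maps need not be continuous. Each may perform any bounded number of arithmetic operations, comparisons, matrix factorizations and exact solutions of semidefinite programs. Some restriction is needed, since arbitrary maps could interleave the digits of all the data in one register.

The design in [1, Theorem 3] is a rule with memory $O(nT)$: it stores the samples and then selects a solution of a matrix inequality. It succeeds on a controllable plant whenever
$$\operatorname{rank}\begin{bmatrix}u(0)&\cdots&u(T-1)\\ x(0)&\cdots&x(T-1)\end{bmatrix}=n+m. \tag{3}$$
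Persistence of excitation of order $n+1$ guarantees (3) [18, Corollary 2].

The main lower bound uses a fixed triple $(A_0,B_0,\xi(0))$ observed in unknown coordinates:
$$A=MA_0M^{-1},\qquad B=MB_0,\qquad x(0)=M\xi(0). \tag{4}$$
Then $x(t)=M\xi(t)$, where $\xi(t+1)=A_0\xi(t)+B_0u(t)$. Success means that $A_0+B_0KM$ is Schur. The difficulty depends on how many measurements a stabilizing gain has to use.

**Definition 2.** Let $2\le\nu\le n$. The pair $(A_0,B_0)$ *needs $\nu$ sensors* if there is a nonempty open set $\mathcal C\subset\mathbb R^{(\nu-1)\times n}$ such that $A_0+B_0FC$ has an eigenvalue of modulus greater than one for all $C\in\mathcal C$ and all real $F$. ∎

**Lemma 1.** (i) A controllable single-input pair with $|\det A_0|>1$ needs $n$ sensors.

(ii) If $m<n$, there is a nonempty open set of controllable pairs that need $\lceil n/m\rceil$ sensors.

*Proof.* See the Appendix. ∎

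## III. Rules that rely only on the rank condition

A rule that works whenever (3) holds must in particular work with the input $(0,\dots,0,1)$. For this input an elementary argument gives the exact leading constant.

**Theorem 1.** Let $m=1$ and $T\ge n+1$. Consider a deterministic rule with input $u=(0,\dots,0,1)$ that succeeds whenever $(A,B)$ is controllable and (3) holds. Then $S\ge n^2$. Such a rule exists with $S=n^2+n$.

*Proof.* Fix a real diagonal matrix $\Lambda$ with distinct diagonal entries greater than one. For invertible $M$ and $y\in\mathbb R^n$, let
$$A=M\Lambda M^{-1},\qquad B=y-M\mathbf 1,\qquad x(0)=M\Lambda^{-T}\mathbf 1.$$
Then $x(t)=M\Lambda^{t-T}\mathbf 1$ for $t<T$, $x(T)=y$, and (3) holds. The pair is controllable exactly when $y$ lies outside
$$\mathcal H_M=\bigcup_{i=1}^n\{y:\ e_i^\top M^{-1}y=1\}.$$
For $y\in\mathcal H_M$ it has an uncontrollable eigenvalue greater than one.

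The memory $z(T)$ depends only on $M$. Suppose that $M$ and $M'$ give the same $z(T)$. The rule then returns the same gain $K(y)$ for both. If $y_0\in\mathcal H_M\setminus\mathcal H_{M'}$, let $y\to y_0$ from outside both sets. The pair defined by $(M',y_0)$ is controllable, so $K(y)$ stays bounded by Ackermann's formula. A limit point of $K(y)$ gives the pair defined by $(M,y_0)$ a closed loop with spectral radius at most one, which is impossible.

By symmetry $\mathcal H_M=\mathcal H_{M'}$, so $M^{-1}$ and $M'^{-1}$ have the same rows up to order. The semialgebraic map $M\mapsto z(T)$ thus has finite fibres. Its image has dimension $n^2$, so $S\ge n^2$.

For the last claim, store $x(0),\dots,x(n)$ and compute $A$. From then on keep $A$ and the latest state. The final sample gives $B=x(T)-Ax(T-1)$. ∎

On this family the rule performs identification whether or not it was designed to. Its memory and the last sample determine $B$ exactly, and they determine $A$ up to finitely many choices.

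## IV. Memory versus experiment length

### A. Arbitrary experiments

In Theorem 1 the decisive information arrives last. A rule that chooses its input can avoid this, and can make the plant repeat what it has already shown. The next lemma covers all such strategies.

**Lemma 2.** Let $(A_0,B_0)$ need $\nu$ sensors, and let a deterministic rule succeed on (4) for almost every $M$. Partition $[0,T]$ into classes $\mathcal T_1,\dots,\mathcal T_k$, possibly empty. Suppose that, for all $M$ and $j$, the vectors $\xi(t)$, $t\in\mathcal T_j$, span a space of dimension at most $r\le\nu$.

Let $\ell$ be the number of *switches*, that is, of times $t<T$ such that $t$ and $t+1$ are in different classes. Let $\sigma=0$ if the rule is open-loop, and $\sigma=mT$ otherwise. Then
$$\ell S+\sigma\ \ge\ 2^{-k-2}\left\lfloor\frac{\nu-r}{k+1}\right\rfloor^2. \tag{5}$$

*Proof.* See Section V. ∎

**Theorem 2.** Let $(A_0,B_0)$ need $\nu$ sensors, and fix any $\xi(0)$. If a rule, possibly randomized, succeeds on (4) for every invertible $M$, then
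$$(k-1)S+mT\ \ge\ 2^{-k-2}\left\lfloor\frac{\nu}{k(k+1)}\right\rfloor^2,\qquad k=\left\lceil\frac{T+1}{\nu}\right\rceil+1. \tag{6}$$
In particular, for rules that succeed on all controllable plants started at rest, the following hold as $n\to\infty$:

(i) For fixed $m$, if $T=O(n)$ then $S=\Omega(n^2)$.

(ii) For $m=1$ and fixed $\delta\in(0,1]$, if $S=O(n^{2-\delta})$ then $T\ge(\delta-o(1))\,n\log_2n$.

*Proof.* By Fubini's theorem, some seed succeeds for almost every $M$. Fix such a seed and let $r=\nu-\lfloor\nu/k\rfloor$. Since $kr\ge(k-1)\nu\ge T+1$, we can split $[0,T]$ into $k$ intervals with at most $r$ elements each. Then $\ell\le k-1$, and (5) gives (6).

By Lemma 1 we may take $\nu=\lceil n/m\rceil$. In (i), $k$ is then bounded and the claim follows. In (ii), we may assume $T\le n\log_2n$, so that $k=O(\log n)$. Then (6) gives $2^k=\Omega(n^\delta/\log^5n)$, while $k\le T/n+3$. ∎

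### B. Periodic experiments

Periodic signals, such as multisines and pseudorandom binary sequences, are a standard choice of excitation. For them the trade-off can be determined up to constants.

**Theorem 3.** Let $m=1$. Fix an input of period $P$ that, as an infinite signal, is persistently exciting of order $2n+1$. Let $T=NP$ with $N\ge2$. Consider randomized rules that apply this input and succeed on every controllable plant from every initial state.

(i) Every such rule satisfies $S\ge n$ and
$$kNS\ \ge\ 2^{-k-2}\left\lfloor\frac{n}{k(k+1)}\right\rfloor^2,\qquad k=\lceil P/n\rceil+1.$$

(ii) There is such a rule with $S=O(P+n^2/N)$. It can assign any prescribed real monic closed-loop polynomial of degree $n$. Alternatively, it can return the linear quadratic regulator for given weights $Q_x\succeq0$ and $R>0$, whenever $(Q_x,A)$ is observable.

Hence, if $P\le\gamma n$, the least memory is $\Theta(n+n^3/T)$, with constants depending only on $\gamma$.

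*Proof.* (i) The bound $S\ge n$ is part of Definition 1. Take a controllable pair $(A_0,B_0)$ with characteristic polynomial $\zeta^n-2$. It needs $n$ sensors by Lemma 1. Since $I-A_0^P$ is invertible, some $\xi(0)$ makes $\xi$ periodic with period $P$.

Split $[0,P-1]$ into $k$ intervals with at most $r=n-\lfloor n/k\rfloor$ elements each, and classify each time by its residue modulo $P$. Each class involves at most $r$ distinct vectors $\xi(t)$, and $\ell\le kN$. Fix a seed as before and apply Lemma 2 with $\sigma=0$.

(ii) See the Appendix. The last assertion follows because the excitation assumption forces $P\ge2n+1$. ∎

*Illustrative example.* Let $A_0e_i=e_{i+1}$ for $i<n$, $A_0e_n=2e_1$ and $B_0=e_1$. Take period $2n+1$, with $u(0)=1$, $u(n)=-2$ and all other inputs in the period equal to zero. This input is exciting of order $2n+1$, because $1-2\zeta^n$ has no zero on the unit circle. From rest, each period displays the columns of $M$ one after the other. Storing them gives the deadbeat gain $-2e_n^\top M^{-1}$ after one period. With $O(n)$ registers, finding any stabilizing gain for every $M$ takes on the order of $n$ periods. ∎

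**Corollary 1.** Fix $m$ and let $T=T(n)\ge4n+2$. Randomized rules of length $T$ and memory $o(n^2)$ that succeed on all controllable plants, from all initial states, exist if and only if $T/n\to\infty$.

*Proof.* For necessity, apply Theorem 2(i) along a subsequence on which $T/n$ is bounded.

For sufficiency, draw $F\in\mathbb R^{m\times n}$ and $v\in\mathbb R^m$ with independent Gaussian entries. By Heymann's lemma [19], $(A+BF,Bv)$ is controllable for some $(F,v)$, and hence for almost all. Apply $u=Fx+vu'$, where $u'$ is the unit pulse train of period $2n+1$. Obtain $K'$ from Theorem 3(ii) and return $F+vK'$. The memory is $O(mn+n^3/T)$. ∎

**Remark 1.** *(Dynamic controllers)* The lower bounds concern static gains. A random scalar output of a controllable single-input plant is observable with probability one. The output-feedback design in [1, Theorem 8] then gives a dynamic controller from $O(n)$ stored scalars. Using the full state through a static gain therefore takes more memory than discarding most of the measurements. ∎

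**Remark 2.** *(Scope)* The proofs use success on all plants of the stated class, which is the guarantee given in [1]. In particular, Lemma 2 uses arbitrarily ill-conditioned $M$. We claim no bound for compact classes of plants and no bound on the number of bits. ∎

## V. Proof of Lemma 2

We run the rule on a matrix $M$ with $n$ infinitely separated scales. To stabilize, the rule must pass close to a singularity of its own operations at each of the first $\nu$ scales. The polynomials that define these singularities combine into a function that behaves like a log-determinant. We then show that this function cannot be assembled from a few numbers passed between the classes.

Set $q=\ell S+\sigma$ and $d=\lfloor(\nu-r)/(k+1)\rfloor$. We may assume $d\ge1$.

We use two standard facts [20]. In characteristic zero, Puiseux series over an algebraically closed field form an algebraically closed field, and the same holds with "real closed" in place of "algebraically closed". Also, a first-order statement over a real closed field has the same truth value in every real closed extension (*transfer*).

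### A. A matrix with separated scales

Let $\Bbbk\subset\mathbb R$ be a countable field over which the rule, $A_0$, $B_0$ and $\xi(0)$ are defined. Choose real columns $a_1,\dots,a_n$ and real rows $c_1,\dots,c_n$ whose $2n^2$ entries are algebraically independent over $\Bbbk$. Choose them so that the matrix $C$ with rows $c_1,\dots,c_{\nu-1}$ lies in the open set $\mathcal C$ of Definition 2.

For $j\in[0,n]$, let $\Bbbk_j\subset\mathbb C$ be the algebraic closure of $\Bbbk(a_i,c_i:i\le j)$, and put
$$\mathbb F_j=\Bbbk_j\{\{\varepsilon_1\}\}\cdots\{\{\varepsilon_j\}\},\qquad \mathbb F=\mathbb F_n.$$
These fields are algebraically closed. The series in $\mathbb F$ with real coefficients form a real closed field $\mathbb F_{\mathbb R}$, and $\mathbb F=\mathbb F_{\mathbb R}[\sqrt{-1}]$. Both $\mathbb R$ and $\mathbb F_{\mathbb R}$ extend the real closed field $\Bbbk_n\cap\mathbb R$, so statements over that field transfer between them.

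Order $\mathbb Q^n$ lexicographically, starting from the last coordinate. For nonzero $y\in\mathbb F$, let $\operatorname{val}y$ be the least exponent of $(\varepsilon_1,\dots,\varepsilon_n)$ that occurs in $y$. A larger valuation implies a smaller modulus. Let $\mathcal V$ be the ring consisting of zero and the elements with $\operatorname{val}y\ge0$. Taking the constant coefficient defines the *residue* homomorphism $y\mapsto\bar y$ from $\mathcal V$ to $\Bbbk_n$.

From now on,
$$M=\sum_{i=1}^n\varepsilon_i\,a_ic_i. \tag{7}$$
Its entries are algebraically independent over $\Bbbk$. The real matrices on which the rule fails form a null set that is semialgebraic over $\Bbbk$. They therefore lie in the zero set of a nonzero polynomial over $\Bbbk$. By transfer, the rule run over $\mathbb F_{\mathbb R}$ succeeds at (7).

List the entries of all $z(t+1)$ and $u(t)$ in this run chronologically as $y_1,y_2,\dots$. Since the maps (2) are semialgebraic over $\Bbbk$, an entry $y_\alpha$ produced at time $t$ is algebraic over $\Bbbk(z(t),x(t))$. Clearing denominators in its minimal polynomial gives a polynomial $p_\alpha$ over $\Bbbk$ with
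$$p_\alpha\big(y_\alpha;z(t),x(t)\big)=0. \tag{8}$$
Let $g_\alpha$ be the leading coefficient of $p_\alpha(\,\cdot\,;z(t),x(t))$ times its discriminant, the latter being $1$ in degree one. Then $g_\alpha$ is a nonzero element of $\Bbbk[z(t),x(t)]$.

### B. The first $\nu$ scales all occur

For $j\in[0,n-1]$, define the ring
$$\mathcal O_j=\Big\{G\Big(\sum_{i>j}\varepsilon_ia_ic_i\Big):\ G\in\mathbb F_j[[Z]]\Big\}\subset\mathbb F,$$
where $Z$ is an $n\times n$ matrix of indeterminates. Its elements are power series in $\varepsilon_{j+1},\dots,\varepsilon_n$, with constant term $G(0)\in\mathbb F_j$. It contains $\mathbb F_j$ and the entries of $M$.

**Lemma 3.** If $0\ne y\in\mathcal O_j$ and $(\operatorname{val}y)_{j+1}=0$, then the constant term of $y$ is nonzero.

*Proof.* The coefficient of each monomial in $\varepsilon_{j+1},\dots,\varepsilon_n$ is a polynomial over $\mathbb F_j$ in the entries of $a_i,c_i$, $i>j$. These entries are algebraically independent over $\mathbb F_j$, as one sees by comparing coefficients in $\varepsilon_1,\dots,\varepsilon_j$.

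The argument of $G$ is symmetric in the triples $(\varepsilon_i,a_i,c_i)$. The set of exponents with a nonzero coefficient is therefore invariant under permutations. Its least element is $(\mu_{j+1},\dots,\mu_n)$, where $\mu=\operatorname{val}y$. If $\mu_i<\mu_{i+1}$ for some $i>j$, exchanging the two would give a smaller exponent. Hence $\mu_{j+1}\ge\dots\ge\mu_n\ge0$, and all of these vanish. ∎

**Lemma 4.** For every $i\in[1,\nu]$ there is an $\alpha$ with $(\operatorname{val}g_\alpha)_i\ne0$.

*Proof.* Suppose this fails for $i=j+1$. We first show by induction that every $y_\alpha$ lies in $\mathcal O_j$.

Assume this for the entries produced before time $t$. Then $z(t)$ and $x(t)=M\xi(t)$ have entries in $\mathcal O_j$. For $y_\alpha$ produced at time $t$, the coefficients of (8) and $g_\alpha$ are therefore in $\mathcal O_j$. By Lemma 3, $g_\alpha$ has a nonzero constant term.

Lift the coefficients of (8) to $\mathbb F_j[[Z]]$. The lifted polynomial has an invertible leading coefficient, and at $Z=0$ it has distinct roots in $\mathbb F_j$. By Hensel's lemma it splits over $\mathbb F_j[[Z]]$. All roots of (8), including $y_\alpha$, thus lie in $\mathcal O_j$.

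In particular, $K$ has entries in $\mathcal O_j$. Let $K_0$ be its constant term. The constant term of $KM$ is $K_0\sum_{i\le j}\varepsilon_ia_ic_i$. Since $j\le\nu-1$, this equals $FC$ for a matrix $F$ over $\mathbb F_{\mathbb R}$. By Definition 2 and transfer, $A_0+B_0FC$ has an eigenvalue $\lambda$ with $|\lambda|>1$. This matrix has entries in $\mathbb F_j$, so $\lambda\in\mathbb F_j$.

Let $\chi$ be the characteristic polynomial of the Schur matrix $A_0+B_0KM$. Then
$$|\chi(\lambda)|\ge(|\lambda|-1)^n,$$
and the right-hand side is a positive element of $\mathbb F_j$. But $\chi(\lambda)$ lies in $\mathcal O_j$ and has zero constant term. Its modulus is therefore smaller than every positive element of $\mathbb F_j$, a contradiction. ∎

By Lemma 4 we can choose integers $w_\alpha$ such that
$$\mu:=\sum_\alpha w_\alpha\operatorname{val}g_\alpha\quad\text{satisfies}\quad\mu_i\ne0\ \text{ for all } i\le\nu. \tag{9}$$

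### C. Perturbing the run

Write $M=\mathsf aE^2\mathsf c$, where $\mathsf a$ has columns $a_i$, $\mathsf c$ has rows $c_i$, and $E=\operatorname{diag}(\varepsilon_i^{1/2})$. Let $H$ be an $n\times n$ matrix of indeterminates. Over $\mathbb Q[[H]]$, factor $I+H=L\Pi U$, with $L$ unit lower triangular, $U$ unit upper triangular and $\Pi=\operatorname{diag}(\pi_i)$. Then
$$M+\mathsf aEHE\mathsf c=\mathsf a'E^2\Pi\,\mathsf c',\qquad \mathsf a'=\mathsf aELE^{-1},\quad \mathsf c'=E^{-1}UE\mathsf c. \tag{10}$$
Since $\varepsilon_i/\varepsilon_j$ has positive valuation for $i>j$, all coefficients of $\mathsf a'-\mathsf a$ and $\mathsf c'-\mathsf c$ lie in $\mathcal V$ and have residue zero.

We now substitute $\mathsf a'$, $\mathsf c'$ and $\varepsilon_i\pi_i$ for $\mathsf a$, $\mathsf c$ and $\varepsilon_i$ in every element of $\mathbb F$. This is defined by Taylor's formula, as follows.

The partial derivatives with respect to the entries of $\mathsf a$ and $\mathsf c$ extend uniquely from $\Bbbk(\mathsf a,\mathsf c)$ to $\Bbbk_n$, and they act on $\mathbb F$ coefficientwise. Together with the operators $\varepsilon_i\partial/\partial\varepsilon_i$, they form a family $\partial$ of commuting derivations. None of them lowers the valuation. Let $\Delta$ list the corresponding increments: the entries of $\mathsf a'-\mathsf a$ and $\mathsf c'-\mathsf c$, and the series $\log\pi_i$. All of them vanish at $H=0$. In multi-index notation, put
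$$\hat y=\sum_\beta\frac{\Delta^\beta}{\beta!}\,\partial^\beta y\ \in\ \mathbb F[[H]].$$

By the Leibniz rule, $y\mapsto\hat y$ is a ring homomorphism that fixes $\Bbbk$. We have $\hat y(0)=y$, and (10) gives
$$\hat M=M+\mathsf aEHE\mathsf c.$$
For $y\neq0$, the series $\hat y/y$ has coefficients in $\mathcal V$. When we take residues, every term containing an increment of $\mathsf a$ or $\mathsf c$ disappears. The remaining terms sum to $\prod_i\pi_i^{(\operatorname{val}y)_i}$. Hence
$$f:=\sum_\alpha w_\alpha\log(\hat g_\alpha/g_\alpha)\in\mathcal V[[H]],\qquad \bar f=\sum_{i=1}^n\mu_i\log\pi_i. \tag{11}$$

The memory enters in the next lemma. Let $v_t=E\mathsf c\,\xi(t)$. Call a series in $\mathbb F[[H]]$ *split* if it is a sum of $k$ series, the $j$-th being a power series in the entries of $Hv_t$, $t\in\mathcal T_j$.

**Lemma 5.** There are a split series $s_0$ and series $b_i,s_i\in\mathbb F[[H]]$, $i\in[1,q]$, with $b_i(0)=s_i(0)=0$, such that
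$$f=s_0+\sum_{i=1}^qb_is_i. \tag{12}$$

*Proof.* Call $\hat y-y$ the *variation* of $y$. Apply the homomorphism to (8). The root $y_\alpha$ is simple, so by the formal implicit function theorem its variation is a power series in the variations of $z(t)$ and $x(t)$. The same is true of $\log(\hat g_\alpha/g_\alpha)$.

Let $\tau_1,\dots,\tau_q$ be, in chronological order, the variations of the following scalars:

- the entries of $z(t+1)$ at each switch $t$;
- the entries of all inputs, if the rule is not open-loop.

In the open-loop case the inputs lie in $\Bbbk$ and have zero variation. In both cases,
$$\hat x(t)=(M+\mathsf aEHE\mathsf c)\,\hat\xi(t),$$
where $\hat\xi(t)-\xi(t)$ is linear in those $\tau_i$ produced before time $t$. If these $\tau_i$ are formally set to zero, the variation of $x(t)$ becomes $\mathsf aEHv_t$.

Between two switches, everything produced depends only on the memory at the last switch (or on $z(0)=0$) and on the samples read since then. These samples belong to a single class. Composing the power series, we obtain
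$$\tau_i=\Psi_i(\tau_1,\dots,\tau_{i-1},H),\qquad f=\Psi_0(\tau_1,\dots,\tau_q,H),$$
where every $\Psi_i(0,H)$, $i\in[0,q]$, is split and vanishes at $H=0$.

Put $s_i=\Psi_i(0,H)$ for $i\ge1$. Then $\tau_i-s_i$ lies in the ideal generated by $\tau_1,\dots,\tau_{i-1}$. By induction, every $\tau_i$ lies in the ideal generated by $s_1,\dots,s_q$. Thus $f=\Psi_0(0,H)+\sum_ib_is_i$ for some series $b_i$. Moving the split terms $b_i(0)s_i$ into the first summand gives (12). ∎

### D. The dimension count

For matrices $h_0,\dots,h_k$, let $f[h_0,\dots,h_k]$ be the coefficient of $\eta_0\eta_1\cdots\eta_k$ in $f(\sum_j\eta_jh_j)$. Let $\mathcal W_j$ be the space of rows over $\mathbb F$ that annihilate $v_t$ for all $t\in\mathcal T_j$. Its dimension is at least $n-r$.

*Step 1: a consequence of (12).* Suppose that, for each $j\ge1$, the rows of $h_j$ lie in $\mathcal W_j$. The $j$-th summand of $s_0$ then does not depend on $\eta_j$, so $s_0$ contributes nothing to $f[h_0,\dots,h_k]$.

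Each $b_is_i$ contributes $2^{k+1}-2$ products, one for each way of dividing $\{0,\dots,k\}$ into two nonempty sets assigned to $b_i$ and $s_i$. In each product, one factor is a homogeneous polynomial of positive degree in $(h_1,\dots,h_k)$ alone. We thus have at most $2^{k+1}q$ such polynomials, and at each of their common zeros
$$f[h_0,h_1,\dots,h_k]=0\quad\text{for all }h_0. \tag{13}$$

*Step 2: choosing the directions.* Let $\bar{\mathcal W}_j$ consist of the residues of those rows in $\mathcal W_j$ that have entries in $\mathcal V$. Its dimension over $\Bbbk_n$ is at least $n-r$. To see this, take a basis matrix of $\mathcal W_j$ and a maximal minor of least valuation, and multiply by the inverse of that submatrix. By Cramer's rule, the new basis has entries in $\mathcal V$, and it contains an identity submatrix.

The reduced row echelon basis of $\bar{\mathcal W}_j$ therefore has at least $\nu-r\ge(k+1)d$ pivots in $[1,\nu]$. Put $I_0=[1,d]$. Scan the following indices until some unused class has $d$ pivots in the current stretch. Assign these pivots to that class and start a new stretch. Each stretch, like $I_0$, costs every unused class at most $d$ pivots. After renumbering the classes, we obtain sets of size $d$,
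$$I_0<I_1<\dots<I_k,\qquad I_k\subset[1,\nu],$$
where $I_j$ consists of pivots of $\bar{\mathcal W}_j$ for $j\ge1$.

Let $\bar W_j$ be the $d\times n$ matrix of echelon rows with pivots in $I_j$. Lift it to a matrix $W_j$ over $\mathcal V$ with rows in $\mathcal W_j$. Let $\Gamma_j$ have columns $e_i$, $i\in I_j$. Then $\bar W_j\Gamma_j=I$, and $\bar W_j\Gamma_i=0$ for $i<j$. For $d\times d$ matrices $Y_j$, set
$$h_j=\Gamma_{j-1}Y_jW_j,\qquad j\in[1,k]. \tag{14}$$

*Step 3: taking residues.* Suppose that the $Y_j$ have entries in $\mathcal V$ and that (13) holds. The matrices $\bar h_j$ are strictly upper triangular, and $\bar h_i\bar h_j=0$ for $j\le i$.

Let $\Theta=\sum_{j\ge1}\eta_j\bar h_j$ and $D=\operatorname{diag}(\mu)$, and let $h_0$ have entries in $\Bbbk_n$. We have
$$I+\Theta+\eta_0h_0=\big(I+\eta_0h_0(I+\Theta)^{-1}\big)(I+\Theta).$$
Right multiplication by a unit upper triangular matrix does not change the factor $\Pi$. Therefore (11) gives
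$$\bar f(\Theta+\eta_0h_0)=\eta_0\operatorname{trace}\big(Dh_0(I+\Theta)^{-1}\big)+O(\eta_0^2).$$
The coefficient of $\eta_1\cdots\eta_k$ in $(I+\Theta)^{-1}$ is
$$(-1)^k\bar h_1\cdots\bar h_k=(-1)^k\,\Gamma_0\bar Y_1\cdots\bar Y_k\bar W_k.$$
The residue of (13) thus gives $\Gamma_0\bar Y_1\cdots\bar Y_k\bar W_kD=0$. By (9), the matrix $\bar W_kD\Gamma_k=\operatorname{diag}(\mu_i:i\in I_k)$ is invertible. Hence
$$\bar Y_1\cdots\bar Y_k=0. \tag{15}$$

*Step 4: counting.* The solutions of (15) over $\Bbbk_n$ form a cone of codimension at least $d^2/2$. Indeed, stratify it by the coranks $\delta_j$ of $\bar Y_1\cdots\bar Y_j$, where $0=\delta_0\le\dots\le\delta_k=d$. Given the earlier factors, $\bar Y_j$ must have rank $d-\delta_j$ on a row space of dimension $d-\delta_{j-1}$. This condition has codimension
$$(\delta_j-\delta_{j-1})\,\delta_j\ \ge\ \tfrac12(\delta_j^2-\delta_{j-1}^2),$$
and the right-hand sides sum to $d^2/2$.

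There is consequently a linear subspace of dimension $e=\lceil d^2/2\rceil$ that meets the cone only at the origin. Parametrize it injectively by linear maps $Y_j(\theta)$, $\theta\in\Bbbk_n^e$, and use the same formulas for $\theta\in\mathbb F^e$.

Suppose that $e>2^{k+1}q$. After the substitution (14), the polynomials of Step 1 are homogeneous in $\theta$, and there are fewer of them than variables. Since $\mathbb F$ is algebraically closed, they have a common zero $\theta\ne0$. Divide $\theta$ by an entry of least valuation, so that $\theta\in\mathcal V^e$ and $\bar\theta\ne0$. By Step 3, $Y_1(\bar\theta)\cdots Y_k(\bar\theta)=0$, contrary to the choice of the subspace.

Therefore $2^{k+1}q\ge d^2/2$, which is (5). ∎

## VI. Discussion and conclusions

The formulas of [1] remove the identification step from state-feedback design. For a fixed number of inputs and experiments of comparable length, no semialgebraic method with the same guarantee can also remove the quadratic storage. Storage can be traded for time. With one input and a sufficiently exciting signal of period $O(n)$, the least product of memory and length is of order $n^3$, until the memory reaches the size of the gain.

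We have not proved that this trade-off is optimal over all experiments. For one input, linear memory, and aperiodic or closed-loop experiments, our bounds place the necessary length between order $n\log n$ and order $n^2$. The loss comes from the factor $2^k$ in Step 1 above. The constants in (5) are also small, so Theorems 2 and 3 describe growth with $n$ and say little about small plants.

## Appendix

### A. Proof of Lemma 1

(i) For a controllable single-input pair, the closed-loop characteristic polynomial is an invertible affine function of the gain. The set $\mathcal K$ of gains $\kappa$ for which $A_0+B_0\kappa$ has spectral radius at most one is therefore compact. With $v_0=A_0^{-1}B_0$,
$$\det(A_0+B_0\kappa)=(1+\kappa v_0)\det A_0,$$
so $\kappa v_0\ne0$ on $\mathcal K$. By compactness, $\kappa v\ne0$ on $\mathcal K$ for all $v$ in an open neighbourhood of $v_0$.

Let $\mathcal C$ be the set of $(n-1)\times n$ matrices of full row rank whose kernel meets this neighbourhood. It is nonempty and open, and no gain $FC$ with $C\in\mathcal C$ belongs to $\mathcal K$.

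(ii) Byrnes and Anderson [21] proved that $mp\ge n$ is necessary for the generic system with $n$ states, $m$ inputs and $p$ outputs to be stabilizable by constant output feedback. That is, if $mp<n$, the triples $(A,B,C)$ for which some $A+BFC$ is Hurwitz are not dense.

Take $p=\lceil n/m\rceil-1$ and a nonempty open product set of triples for which no $A+BFC$ is Hurwitz. Shrink it so that all its pairs $(A,B)$ are controllable. For $(A_0,B_0)=(A+2I,B)$, every $A_0+B_0FC$ has an eigenvalue with real part at least $2$. ∎

### B. Proof of Theorem 3(ii)

Any $P+2n$ consecutive inputs are persistently exciting of order $2n+1$. Since $P>2n$, condition (3) holds on every *window* of $2P$ samples. If $N<13$, the rule keeps $n+1$ transitions with linearly independent $(u(t),x(t))$ and identifies the plant with memory $O(n^2)$. Otherwise put
$$s=\left\lceil\frac{n}{\lfloor N/13\rfloor}\right\rceil,\qquad J=\lceil n/s\rceil\le N/13.$$
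We describe a rule that uses at most $13PJ$ samples and $O(P+sn)$ registers, including those for its random numbers.

*The plant up to coordinates.* Draw a Gaussian row $c$ and store $y(t)=cx(t)$ for $t<3P$. The matrix $A$ is cyclic, so $(c,A)$ is observable with probability one.

For a minimal scalar system of order $n$, excitation of order $2n+1$ makes the regressors formed by $n$ past outputs and $n$ past inputs span $\mathbb R^{2n}$ [1, Lemma 3]. The stored data therefore determine the transfer function, including the characteristic polynomial $p$ of $A$.

Let $(A_0,B_0)$ be the controller canonical form for $p$, so that (4) holds for a unique $M$. The numerator of the transfer function gives $cM$, and observability then gives $\xi(0)$. The rule keeps $p$ and $\xi(0)$, which determine every $\xi(t)$.

*Products with $M$.* On a later window the state samples form a matrix $X=M\Xi$. Here $\Xi$ is known in advance and has full row rank, so $M=X\Xi^\dagger$. Let $\rho_t$ be the row of $\Xi^\dagger$ belonging to time $t$. For a stored matrix $V$ with at most $s+1$ columns,
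$$MV=\sum_tx(t)\,(\rho_tV),\qquad M^\top V=\sum_t\rho_t^\top\big(x(t)^\top V\big).$$
Either sum can be accumulated during one window with $O(sn)$ registers.

*The target polynomial.* For pole placement the closed-loop polynomial $p_*$ is given. For the regulator, let $v(\zeta)=(1,\zeta,\dots,\zeta^{n-1})^\top$, so that $(\zeta I-A)^{-1}B=Mv(\zeta)/p(\zeta)$. Kalman's return difference identity, multiplied by $|p(\zeta)|^2$, reads
$$\omega\,|p_*(\zeta)|^2=R\,|p(\zeta)|^2+\|Q_x^{1/2}Mv(\zeta)\|^2,\qquad|\zeta|=1,$$
for a constant $\omega>0$. It determines the monic polynomial $p_*$ of degree $n$ with roots in the open unit disc.

The right-hand side is a cosine polynomial of degree at most $n$, so $n+1$ values on the upper half circle determine it. These values require the products of $M$ with $2n+2$ real vectors, which takes at most $2J$ windows. Only the resulting norms are kept.

In both cases the rule now knows the row $\kappa$ for which $A_0+B_0\kappa$ has characteristic polynomial $p_*$. With $G=M^\top M$ and $g=\kappa^\top$, the required gain is
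$$K=\kappa M^{-1}=(MG^{-1}g)^\top.$$

*A short block Krylov space.* Draw a Gaussian matrix $\Omega\in\mathbb R^{n\times s}$. Let $\mathcal K_j$ be the span of the columns of $G^i[g\ \ \Omega]$, $0\le i<j$. We claim that $G^{-1}g\in\mathcal K_J$ with probability one.

Let $n_\lambda$ be the multiplicities of the eigenvalues of $G$. The invariant subspace $\mathcal K'$ generated by $\Omega$ meets each eigenspace in dimension at most $\min(s,n_\lambda)$. Hence $\dim\mathcal K'\le n':=\sum_\lambda\min(s,n_\lambda)$.

For some $\Omega$, the matrix $[\Omega\ \cdots\ G^{J-1}\Omega]$ has rank $n'$. To construct one, list $\min(s,n_\lambda)$ independent eigenvectors for each $\lambda$ consecutively, deal them cyclically to the $s$ columns, and add up those in each column. Each column is then a sum of at most $J$ eigenvectors with distinct eigenvalues, and the Vandermonde determinant gives the rank.

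The rank is therefore $n'$ for almost every $\Omega$. In that case $\mathcal K'\subset\mathcal K_J$, and $\mathcal K'$ contains every eigenspace with $n_\lambda\le s$. On $\mathbb R^n/\mathcal K'$, the map $G$ is diagonalizable with at most $n/s\le J$ distinct eigenvalues. It follows that $G^Jg\in\mathcal K_J$. Thus $\mathcal K_J$ is invariant under $G$ and contains $g$, which proves the claim.

*Block conjugate gradients.* Use the inner product defined by $G$. Let $V_j$ be a basis matrix of the orthogonal complement of $\mathcal K_{j-1}$ in $\mathcal K_j$. It has at most $s+1$ columns, and empty blocks are omitted.

Since $G$ is self-adjoint, $GV_j$ is orthogonal to $\mathcal K_{j-2}$. Hence $V_{j+1}$ is obtained by orthogonalizing $GV_j$ against $V_j$ and $V_{j-1}$ and discarding dependent columns. This requires only $V_{j-1}$, $V_j$ and their products with $G$. The solution
$$G^{-1}g=\sum_{j\le J}V_j\,(V_j^\top GV_j)^{-1}V_j^\top g$$
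is accumulated along the way.

Each product $GV_j$ takes two windows, and the final product with $M$ takes one. The number of samples is at most $3P+2P(4J+1)\le13PJ\le T$. The rule then holds $K$ until the end of the experiment. Its memory is $O(P+sn)=O(P+n^2/N)$. ∎

## References

[1] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

[2] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman, "PAC model-free reinforcement learning," *Proc. ICML*, 2006.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

[4] S. W. R. Werner and B. Peherstorfer, "On the sample complexity of stabilizing linear dynamical systems from data," arXiv:2203.00474.

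[5] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187.

[6] F. Dörfler, P. Tesi, and C. De Persis, "On the certainty-equivalence approach to direct data-driven LQR design," arXiv:2109.06643.

[7] F. Zhao, F. Dörfler, A. Chiuso, and K. You, "Data-enabled policy optimization for direct adaptive learning of the LQR," arXiv:2401.14871.

[8] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *J. ACM*, vol. 66, no. 1, 2019.

[9] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *Proc. STOC*, 2019.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *Proc. COLT*, 2019, arXiv:1902.03498.

[11] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, no. 5, 1993.

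[12] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, 1980.

[13] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[14] R. Andrews and M. A. Forbes, "Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals," arXiv:2112.00792.

[15] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, no. 2, 1992.

[16] S. Kopparty, G. Moshkovitz, and J. Zuiddam, "Geometric rank of tensors and subrank of matrix multiplication," *Proc. CCC*, 2020.

[17] D. P. O'Leary, "The block conjugate gradient algorithm and related methods," *Linear Algebra Appl.*, vol. 29, 1980.

[18] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, 2005.

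[19] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, no. 6, 1968.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[21] C. I. Byrnes and B. D. O. Anderson, "Output feedback and generic stabilizability," *SIAM J. Control Optim.*, vol. 22, no. 3, 1984.
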